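# Proving Long-Run Unbiasedness in the Two-Urn Recommender Model with a Doubling Argument

Claude

*Autonomous unpublished manuscript*

A recommender that learns from sales also changes the sales from which it learns. In a two-product urn model, Miller and Hosanagar showed that this feedback leaves no long-run bias when items are recommended in proportion to their past sales. Provided consumers ignore recommendations with a fixed positive probability, expected market shares converge to consumer preferences. We give a one-paragraph proof of this theorem: each time the sales history doubles in length, a bound on its bias shrinks by a fixed factor. The proof uses only finite averages, and it gives an explicit error bound at every time. An appendix adapts an argument of Ornstein to obtain almost sure convergence under the same assumptions.

## 1 Introduction

When recommendations are based on past purchases, an early lead in sales can sustain itself. Miller and Hosanagar [n.d.] address this problem with *probabilistic item selection*, which recommends each product with probability equal to its market share among similar consumers. Their main theorem (their Proposition 1) concerns two products and one consumer segment. It says that expected shares tend to the shares that would arise with no recommender. The theorem requires that consumers sometimes ignore the recommendation.

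Their proof derives a recurrence with time-varying coefficients and solves it by induction. It then estimates the solution using the asymptotics of a product and the Euler–Maclaurin formula. Shorter proofs are available from the literature on urns. Those known to us pass through an infinite product or a limit theorem for averages.

In this work, we show that two observations about finite averages are enough. First, a new purchase inherits only a fraction of the bias of the sales history. Second, once the history has doubled in length, half of it consists of new purchases. Together these prove the theorem for every parameter value at which it holds, with no lemma or cited result.

## 2 Background on Convergence in Urn Models

**2.1 Related Literature.** Apart from its initial condition, the purchase process studied here is the correlated Bernoulli process of Drezner and Farnum [1993], whose asymptotics were developed by Heyde [2004]. González-Navarrete et al. [2024, Theorem 2.1] prove its almost sure convergence with a martingale normalized by gamma functions. In the recommender literature, Bressan et al. [2016, Theorems 1 and 2] state convergence of expected shares, with a rate, for a network of users who copy one another's purchases. The two-urn model corresponds to a single user who consults their own history. The theorem is also a consequence of the classical theorem of Mercer [1907] on sequences and their arithmetic means.

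The closest earlier idea is Ornstein's argument for Friedman's urn, reported by Freedman [1965] and adapted recently by Alves and Rosales [2025]. It takes a bound on the limit superior of the share, improves the bound through a law of large numbers, and repeats. We borrow this idea of a bound that improves itself. However, each of Ornstein's improvements requires a passage to the limit, so that the old balls become negligible. We wait only until the old balls make up half of the urn, which turns each improvement into an average of two numbers. Doubling blocks are themselves an old device, familiar from Oresme's proof that the harmonic series diverges. Our contribution is the proof obtained by combining these ideas, which we have not seen given for this model.

**2.2 Measuring Simplicity.** Length alone is a poor measure, since a citation can shorten any proof. We therefore compare proofs by what must be calculated and by which facts about limits must be supplied. Section 4 makes this comparison.

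## 3 Model

**3.1 Two-Urn Framework.** We use the model of Miller and Hosanagar without change.

(i) There are two products, white and black.

(ii) Urn 1 describes preferences. A fixed fraction $p\in[0,1]$ of its balls are white.

(iii) Urn 2 records sales. At time $t=1$ it holds one ball of each color, and each period adds one ball of the color purchased. At time $t$ it therefore holds $t+1$ balls. We write $x^t$ for the fraction that are white (the superscript is a time index).

(iv) In each period, independently of the past and of the draws, the consumer buys the recommended product with probability $\pi$. Otherwise the consumer buys the color of an independent draw, with replacement, from urn 1.

**3.2 Probabilistic Item Selection.** The recommendation is a uniform draw, with replacement, from urn 2. Given the past, the purchase at time $t$ is thus white with probability

$$\varphi(x^t)=(1-\pi)p+\pi x^t=p+\pi(x^t-p). \tag{1}$$

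**3.3 Theory.** Label the balls of urn 2 in order of arrival. The *bias* of a ball is its probability of being white, minus $p$. The bias of a group of balls is the average of their biases. By linearity of expectation, the bias of the urn at time $t$ is $E[x^t]-p$. Taking expectations in (1) gives

$$\text{bias of the next ball}=\pi\times\text{bias of the urn}. \tag{2}$$

**Proposition 1.** *Let $0\le p\le1$ and $0\le\pi<1$. Then $\lim_{t\to\infty}E[x^t]=p$. More precisely, for every integer $k\ge0$,*

$$\bigl|E[x^t]-p\bigr|\le\left|\frac12-p\right|\left(\frac{1+\pi}{2}\right)^{k}\qquad\text{whenever } t+1\ge2^{k+1}. \tag{3}$$

*Proof.* Suppose that at some time the urn's bias lies in $[-B,B]$. By (2), the next ball has bias in $[-\pi B,\pi B]$, so adding it keeps the urn's bias in $[-B,B]$. By induction, both statements hold at all later times. When the urn has doubled in size, its old half has bias in $[-B,B]$ and its new half has bias in $[-\pi B,\pi B]$. The urn's bias is the average of the two, so from that time on we may replace $B$ by

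$$\frac{B+\pi B}{2}=\frac{1+\pi}{2}\,B.$$

Starting from two balls with $B=|\frac12-p|$ and doubling $k$ times gives (3). Since $(1+\pi)/2<1$, the limit follows. ■

*The Excluded Case.* Miller and Hosanagar leave the condition $\pi<1$ implicit; it enters as the hypothesis $b>0$ of their Lemma 2. It cannot be dropped. If $\pi=1$, then (2) shows that the urn's bias never changes. Hence $E[x^t]=\frac12$ for all $t$, and the limit equals $p$ exactly when $p=\frac12$.

*Realized Shares.* The original proposition is a formula about expectations, but its authors interpret it as a statement about the limiting shares themselves. Appendix A proves this stronger reading as well: for $\pi<1$, we have $x^t\to p$ almost surely.

## 4 Evaluation

**4.1 Comparison Proofs.** Besides the original, we consider the two simplest proofs that we can extract from existing methods. Write $e_t=E[x^t]-p$.

*Centered Product.* Computing the one-step change in the share and subtracting $p$ gives

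$$e_{t+1}=\left(1-\frac{1-\pi}{t+2}\right)e_t .$$

One solves this recurrence as a product. The product tends to zero by the inequality $1-u\le\exp(-u)$ and the divergence of the harmonic series. This is a standard calculation; the same product estimate appears in González-Navarrete et al. [2024, §3.1].

*Ornstein's Argument in Expectation.* Let $L=\limsup|e_t|$, which is finite. One first shows that passing to running averages cannot increase the limit superior of a sequence. Equation (2) then gives $L\le\pi L$, so $L=0$.

**Table 1. Ingredients of Four Proofs**

| Proof | Calculation | Facts about limits | Error estimate |
|---|---|---|---|
| Miller and Hosanagar | Derive and solve an inhomogeneous recurrence | Product asymptotics; Euler–Maclaurin formula | Asymptotic |
| Centered product | Derive and solve a homogeneous recurrence | Product–sum comparison; divergence of the harmonic series | Exact product |
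| Ornstein in expectation | Average (2) over time | Limit superior; Cesàro inequality | None |
| Doubling (this paper) | Average $B$ and $\pi B$ | Powers of a number in $(0,1)$ tend to zero | Bound (3) |

**4.2 Results.** Both comparison proofs are also short once their analytic ingredients are granted. The doubling proof is simpler in that it dispenses with those ingredients. Every step before its last sentence is a statement about an average of finitely many numbers.

The cost is a modest loss in the rate. Bound (3) gives $|e_t|=O(t^{-\gamma})$ with

$$\gamma=\log_2\frac{2}{1+\pi}\ \ge\ \frac{1-\pi}{2\ln 2}\ >\ 0.72\,(1-\pi),$$

whereas the product yields the exponent $1-\pi$. The original proposition asserts no rate.

**4.3 Robustness.** The proof applies to any fixed, nonempty initial history, with doublings counted from its size and $B$ equal to the absolute value of its bias. It covers any finite number of products, since we may call one product white and all the others black. It also allows a deterministic, time-varying acceptance probability $\pi_t\in[0,\pi]$ with $\pi<1$, because each new ball still has bias in $[-\pi B,\pi B]$.

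## 5 Conclusion

In the two-urn model with acceptance probability $\pi<1$, a new purchase carries $\pi$ times the bias of the history that produced it. Each doubling of the history therefore multiplies a bound on its bias by $(1+\pi)/2$. This fact proves the theorem of Miller and Hosanagar, and it tells us how many sales suffice to bring expected shares within a given distance of consumer preferences.

## References

Raphael Alves and Rafael A. Rosales. 2025. Friedman vs. Pólya. arXiv:2502.16768.

Marco Bressan, Stefano Leucci, Alessandro Panconesi, Prabhakar Raghavan, and Erisa Terolli. 2016. The limits of popularity-based recommendations, and the role of social ties. In *Proceedings of KDD 2016*. ACM. arXiv:1607.04263.

Zvi Drezner and Nicholas Farnum. 1993. A generalized binomial distribution. *Communications in Statistics – Theory and Methods* 22 (1993), 3051–3063.

David A. Freedman. 1965. Bernard Friedman's urn. *Annals of Mathematical Statistics* 36 (1965), 956–970.

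Manuel González-Navarrete, Rodrigo Lambert, and Víctor Hugo Vázquez Guevara. 2024. A complete characterization of a correlated Bernoulli process. *Electronic Communications in Probability* 29 (2024), 1–12. arXiv:2404.07370.

C. C. Heyde. 2004. Asymptotics and criticality for a correlated Bernoulli process. *Australian & New Zealand Journal of Statistics* 46 (2004), 53–57.

James Mercer. 1907. On the limits of real variants. *Proceedings of the London Mathematical Society* (2) 5 (1907), 206–224.

Alex P. Miller and Kartik Hosanagar. n.d. Improving recommendation diversity with probabilistic item selection. Manuscript with online appendix, Wharton School, University of Pennsylvania.

## A Appendix

This appendix treats realized market shares. The proof of Proposition 1 does not depend on it.

**A.1 Analytical Framework.** We keep the model of §3 and use one outside result, Borel's strong law: in independent trials with a common success probability $q$, the fraction of successes converges almost surely to $q$. This is the case $\pi=0$ of the proposition below, in which there is no feedback.

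The result is known (see §2.1), and the method is Ornstein's. A standard coupling lets us use Borel's law in place of the law of large numbers for dependent events used by Alves and Rosales [2025].

**A.2 Convergence of Realized Market Shares.**

**Proposition 2.** *Let $0\le p\le1$ and $0\le\pi<1$. Then $x^t\to p$ almost surely.*

We first establish one side of the limit.

**Lemma 1.** *Under the same assumptions, $\limsup_{t\to\infty}x^t\le p$ almost surely.*

*Proof.* Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. By (1), we may construct the process by making purchase $t$ white exactly when $U_t<\varphi(x^t)$. By Borel's law, almost surely the times $t$ with $U_t<q$ have limiting frequency $\min(q,1)$, simultaneously for all rational $q>0$. Fix such an outcome, and let $L=\limsup x^t\in[0,1]$.

Take any rational $q>\varphi(L)$. Since $\varphi$ is continuous and nondecreasing, $\varphi(x^t)<q$ for all large $t$. All but finitely many white purchases therefore occur at times with $U_t<q$, which gives $L\le q$. Letting $q$ decrease to $\varphi(L)$, we obtain

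$$L\le(1-\pi)p+\pi L.$$

Because $\pi<1$, it follows that $L\le p$. ■

*Proof of Proposition 2.* The black share $1-x^t$ follows the same model with $1-p$ in place of $p$. Applying Lemma 1 to both colors gives $\limsup x^t\le p\le\liminf x^t$ almost surely. ■
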